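# FUNCTION MINIMIZATION UNDER QUANTIZATION ERROR WHEN THE NOISE COMES IN ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem of minimizing a function from $n$ noisy, quantized measurements, posed in [8], is analyzed without assuming that the noise is i.i.d. The function is strongly convex in $p$ variables and has $s\ge3$ bounded derivatives. The noise is any sequence, fixed in advance, that is spread over the quantization cell in every window of $n/B$ measurements. For fixed $p,s,B$ we prove that the minimax rate, in every moment of the estimation error, has exponent $\min\{\gamma_B,(s-1)/(2s)\}$, where $\gamma_0=0$ and $\gamma_j=(s-1)(1+p\gamma_{j-1})/(p+4)$. The bounds match up to constants when $\gamma_B$ is strictly the smaller term, and up to logarithms otherwise. For $s=3$, $B=1$ and $p\ge3$ the optimal rate is thus $n^{-2/(p+4)}$ in place of $n^{-1/3}$. We also show that in high dimension a linear drift and its time reversal lead to different rates.

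*stochastic approximation, quantization, arbitrary noise, minimax lower bounds, curse of dimensionality*

## 1 Introduction

A sensor of low resolution can resolve small differences if noise, such as vibration or drift, carries its input across the thresholds of the quantizer. Gerencsér and Vágó [8] used this effect for optimization. At time $k$ we choose a point $\theta_k\in\mathbb R^p$ and obtain the reading

$$M_k=q(L(\theta_k)+e_k),\qquad q(x)=\lfloor x+1/2\rfloor, \tag{1}$$

where the quantization step is taken as the unit. They consider i.i.d. noise of unknown distribution and a three times differentiable $L$. Under regularity and stability conditions, they show that simultaneous perturbation stochastic approximation (SPSA) finds the minimizer $\theta^*$ at rates up to $n^{-1/3}$, in all moments and in every dimension.

We ask how far the i.i.d. assumption can be weakened. Without the quantizer it can be dropped altogether, since randomized methods keep their rate for any bounded noise sequence [1]. With the quantizer the noise must at least be spread over a quantization cell. It is natural to expect that this is enough, whatever the order in which the noise values arrive. The question arises when an experiment of fixed duration is sampled at an increasing rate, so that a slow disturbance sweeps the cell only a few times.

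For $p\ge3$ the expectation is false. A reading only compares $L(\theta_k)$ with the levels $\frac12-e_k+\mathbb Z$. Precise information on $\theta^*$ is carried by levels just above $L(\theta^*)$, and it can be collected only near $\theta^*$. If these levels come first, they pass before we know where to measure. We determine the resulting loss for smooth, strongly convex functions, in terms of the dimension and the number of sweeps.

## 2 The noise model

Earlier results differ mainly in what they require of the noise. For unquantized measurements, convergence under arbitrary bounded noise was established in [4], and rates for all moments under mixing noise in [7]. For smoothness $s$ and Gaussian noise the optimal rate is $n^{-(s-1)/(2s)}$, see [6, 3, 12]. It is attained in mean square under arbitrary bounded noise in [1], and the sharp dimension factor was found recently in [11, 13]. In these rates the dimension enters only the constant. It is known to enter the exponent if the number of rounds of adaptation is restricted [11, Theorem 2], or if the function changes with time [5]. Here the function is fixed and the methods are fully sequential.

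Fix integers $p\ge1$, $s\ge3$, $B\ge1$ and constants $A\ge6$, $0<\kappa\le1/4$. Let $n=Bm$, and divide the times into $B$ consecutive *blocks* of length $m$. Positive constants $c,C$ may depend on $p,s,B,A,\kappa$, and $m$ is always assumed to be large.

Let $D=\{\theta\in\mathbb R^p:|\theta|<2\}$. The class $\mathcal L$ consists of the functions $L\in C^s(D)$ such that

- $L$ and its partial derivatives up to order $s$ are bounded in absolute value by $A$;
- the eigenvalues of the Hessian lie in $[1/A,A]$;
- the minimum $y^*$ is attained at a point $\theta^*$ with $|\theta^*|\le1$.

Call time $k$ *active* for an interval $I$ if $|e_k|\le A$ and $y+e_k\in\frac12+\mathbb Z$ for some $y\in I$.

**Condition 1.** In every window of $m$ consecutive times, every interval $I$ with $m^{-1/2}\le|I|\le1$ has at least $\kappa m|I|$ active times.

Let $\mathcal E$ be the set of sequences $e=(e_1,\dots,e_n)$ satisfying Condition 1. The condition restricts only the empirical distribution of the noise in each window.

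**Lemma 1.** *Let the $e_k$ be independent. Assume that the average of their densities over each window is at least $4\kappa/3$ on $[-\frac12,\frac12]$. Then $e\in\mathcal E$ with probability tending to one.*

*Proof.* Let $K=\lceil m^{2/3}\rceil$. By Chernoff's inequality and a union bound, with probability tending to one each cell $(i/K,(i+1)/K]$ has at least $7\kappa m/(6K)$ active times in each window. An interval as in Condition 1 contains at least $K|I|-2\ge6K|I|/7$ cells, and their sets of active times are disjoint. ∎

A *method* chooses each $\theta_k\in D$, and finally an estimate $\hat\theta_n$, as a function of the earlier readings and of a randomization independent of the noise. Write $\|X\|_\nu=(\mathrm E|X|^\nu)^{1/\nu}$ and

$$\mathcal R_\nu(n)=\inf_{\text{methods}}\ \sup_{L\in\mathcal L,\ e\in\mathcal E}\|\hat\theta_n-\theta^*\|_\nu .$$

## 3 The main result

Define

$$\gamma^*=\frac{s-1}{2s},\qquad \gamma_0=0,\qquad \gamma_j=\frac{(s-1)(1+p\gamma_{j-1})}{p+4}. \tag{2}$$

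**Theorem 1.** *Let $1\le\nu<\infty$. If $\gamma_B<\gamma^*$, then*

$$c\,n^{-\gamma_B}\le \mathcal R_\nu(n)\le C_\nu\, n^{-\gamma_B}.$$

*If $\gamma_B\ge\gamma^*$, then*

$$c\,n^{-\gamma^*}\le \mathcal R_\nu(n)\le C_\nu\, n^{-\gamma^*}(\log n)^{2p+2}.$$

*A single method attains the upper bounds for all $\nu$.*

For fixed $s$, the least $B$ with $\gamma_B\ge\gamma^*$ is $\log_{s-1}p+O(1)$. This many sweeps are therefore necessary and sufficient to recover the classical exponent. Take $s=3$ and $p=50$, the dimension of the simulations in [8]. The optimal exponents for $B=1,2,3$ are about $0.037$, $0.106$ and $0.233$, and $1/3$ is reached at $B=4$.

The loss occurs even for independent noise that is Gaussian on average.

**Theorem 2.** *For each large $m$ there are independent $e_1,\dots,e_n$ whose densities, averaged over any window of $m$ consecutive times, equal the standard normal density, and which have the following property. For every method, even one that knows these densities, there is an $L\in\mathcal L$ with $y^*=0$ and*

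$$\mathrm E|\hat\theta_n-\theta^*|\ge c\,n^{-\gamma_B}.$$

These variables are not identically distributed and their laws depend on $m$, so there is no conflict with [8]. The lower bounds are proved in Section 4 and the upper bounds in Section 5.

## 4 The lower bound

### 4.1 Nested wells

We hide the minimizer in a nested sequence of balls. Nested perturbations of this kind are used in [11] against methods with few rounds. Here the order of the noise takes the place of a restriction on the method.

Take radii with $r_0\le1/2$ and $r_j\le r_{j-1}/4$ for $1\le j\le B$. Put $\varepsilon_j=c_1r_j^{s-1}$, where $c_1<1/4$ is a small constant. Let $z_0=0$, and let the increments $z_{j+1}-z_j$, $0\le j\le B$, be independent and uniform in the centered balls of radii $\varepsilon_j$. Fix a smooth $\chi:\mathbb R^p\to[0,1]$ equal to 1 for $|v|\le1/2$ and to 0 for $|v|\ge3/4$. Define

$$L(\theta)=|\theta|^2+\sum_{j=0}^{B}\chi\Big(\frac{\theta-z_j}{r_j}\Big)\big(|\theta-z_{j+1}|^2-|\theta-z_j|^2\big). \tag{3}$$

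The last factor is affine in $\theta$, so the derivatives of order $l\le s$ of the $j$-th term are $O(\varepsilon_jr_j^{1-l})=O(c_1)$. Thus $L$ is strongly convex for small $c_1$.

Let $U_j=\{|\theta-z_j|<r_j\}$ for $j\le B$, and $U_{B+1}=\emptyset$. The $j$-th cutoff vanishes outside $U_j$ and equals 1 on $U_{j+1}$. Hence on $U_j\setminus U_{j+1}$ the sum telescopes to

$$L(\theta)=(1-\chi)|\theta-z_j|^2+\chi\,|\theta-z_{j+1}|^2,$$

where $\chi$ stands for the $j$-th cutoff. It follows that $0\le L<r_j^2$ on $U_j$ and $L=r_j^2$ on its boundary. By convexity $L\ge r_j^2$ outside $U_j$. Moreover $\theta^*=z_{B+1}$, $y^*=0$, and $L+y\in\mathcal L$ for $0\le y\le1$. The terms with index at least $j$ vanish outside $U_j$, so

$$L^{(j)}:=\max(L,r_j^2)\quad\text{depends only on } z_1,\dots,z_j. \tag{4}$$

Let $\tau(e)$ be the point of $(0,1]$ at which $y\mapsto q(y+e)$ jumps. Assume that the noise is independent of the $z_j$. Assume also that block $j$ consists of a nonrandom *early* part followed by a *late* part, such that

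$$\tau(e_k)\notin(r_j^2,r_{j-1}^2]\ \text{ for early }k,\qquad \tau(e_k)>r_j^2\ \text{ for late }k. \tag{5}$$

Fix a method. Let $P$ be the joint law of the $z_j$, the randomization and the readings. Let $Q$ be their law when the readings of block $j$ are generated from $L^{(j)}$ in place of $L$.

**Lemma 2.** *Under (5) the following hold.*

*(i) For given $\theta_k$ and $e_k$, the two rules give the same reading in block $j$, unless $k$ is early and $\theta_k\in U_j$.*

*(ii) If $k$ is early in block $j$, then $Q(\theta_k\in U_j)\le(r_j/\varepsilon_{j-1})^p$.*

*(iii) If the total variation distance of $P$ and $Q$ is at most $1/4$, then $P(|\hat\theta_n-\theta^*|>\varepsilon_B/4)\ge1/2$.*

*Proof.* Outside $U_j$ we have $L^{(j)}=L$. At late times $q(\cdot+e_k)$ is constant on $[0,r_j^2]$. This gives (i).

At early times $q(\cdot+e_k)$ is constant on $[r_j^2,r_{j-1}^2]$, so $L^{(j)}$ and $L^{(j-1)}$ give the same reading. By (4), under $Q$ an early $\theta_k$ is a function of $z_1,\dots,z_{j-1}$, the noise and the randomization. Given these, $z_j$ is uniform in a ball of radius $\varepsilon_{j-1}$. This gives (ii).

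Likewise, under $Q$ the pair $(\hat\theta_n,z_B)$ is independent of $z_{B+1}-z_B$. Hence $Q(|\hat\theta_n-\theta^*|\le\varepsilon_B/4)\le1/4$, and (iii) follows. ∎

### 4.2 Proof of Theorem 2

Let $\phi$ be the standard normal density and $\Phi$ the corresponding measure. Choose a constant $r_0\le1/2$ with $\Phi(\tau\le r_0^2)\le1/(4B+4)$. With a small constant $c_2$ put

$$r_j=(c_2\,\varepsilon_{j-1}^p/m)^{1/(p+4)},\qquad 1\le j\le B.$$

Then $\varepsilon_j$ is a constant multiple of $m^{-\gamma_j}$. Since $\gamma_j$ is strictly increasing, $r_j\le r_{j-1}/4$ for large $m$.

Put $r_{B+1}=0$ and partition the real line into the sets

$$E_i=\{r_{i+1}^2<\tau\le r_i^2\}\quad(0\le i\le B),\qquad E_*=\{\tau>r_0^2\}.$$

Cut every block in the same way into $B+1$ segments. Label them $B,B-1,\dots,0$ in the order of time, and let their lengths be $m_i\ge m/(2B+2)$. In segment $i$ give the noise the density

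$$f_i=\frac m{m_i}\,(1_{E_i}+w_i1_{E_*})\,\phi,\qquad w_i=\frac{m_i/m-\Phi(E_i)}{\Phi(E_*)} .$$

We have $w_i\ge1/(4B+4)$ and $\sum w_i=1$. Therefore $\sum_i(m_i/m)f_i=\phi$, and by periodicity the average density over every window is $\phi$. Property (5) holds if the early part of block $j$ consists of the segments $i\ge j$.

Let $e$ have density $f_i$, let $0\le y\le r_j^2$, and let $v$ be an integer. The set $E_*$ fills at least $3/4$ of every unit interval, and $f_i\le C\phi$. Hence

$$\Pr(q(y+e)=v)\ge c\min_{|x-v|\le1}\phi(x),$$

$$\big|\Pr(q(r_j^2+e)=v)-\Pr(q(y+e)=v)\big|\le Cr_j^2\max_{|x-v|\le1}\phi(x).$$

The series $\sum_v(\max\phi)^2/\min\phi$ converges. So the $\chi^2$-divergence of the law of $q(r_j^2+e)$ from that of $q(y+e)$ is at most $Cr_j^4$. The same bound holds for the Kullback–Leibler divergence. The chain rule and Lemma 2(i), (ii) give

$$\mathrm{KL}(Q\,\|\,P)\le\sum_{j=1}^B m\,(r_j/\varepsilon_{j-1})^p\,Cr_j^4=CBc_2,$$

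where $C$ does not depend on $c_2$. For small $c_2$, Pinsker's inequality and Lemma 2(iii) yield

$$P(|\hat\theta_n-\theta^*|>\varepsilon_B/4)\ge1/2. \tag{6}$$

The left side is an average over $L$, so (6) holds for some fixed $L\in\mathcal L$. ∎

### 4.3 The lower bounds of Theorem 1

Since $\phi(1/2)>1/3$, Lemma 1 applies to the noise just constructed. By (6) there are then fixed $L\in\mathcal L$ and $e\in\mathcal E$ for which the error exceeds $\varepsilon_B/4$ with probability at least $1/3$. Thus $\mathcal R_\nu(n)\ge cn^{-\gamma_B}$.

The bound $cn^{-\gamma^*}$ follows by the classical argument of [3, 12]. Take i.i.d. standard normal noise, and keep only the term $j=0$ in (3), with $r_0=cn^{-1/(2s)}$. Let $Q$ generate the readings from $|\theta|^2$. The two functions differ by at most $r_0^s$, and quantization does not increase divergence. Hence $\mathrm{KL}(Q\|P)\le nr_0^{2s}/2$, which is small for small $c$. As in Lemma 2(iii), the error exceeds $\varepsilon_0/4$ with probability at least $1/2$. Lemma 1 completes the argument. ∎

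## 5 The level-set method

The method must find the bottom of $L$ and measure it during the same few informative times, without knowing when these occur. A bandit algorithm will do the searching. It also decides where to measure the sublevel sets of $L$, from which $\theta^*$ is extrapolated.

Fix $L\in\mathcal L$ and $e\in\mathcal E$. All bounds below are uniform in both. An event is *negligible* if its probability is $O(m^{-K})$ for every $K$. Truncate the readings to $[-2A-1,2A+1]$. The reading at $\theta$ is then $g_k(L(\theta))$, where $g_k$ is bounded and nondecreasing. For $-A\le y<y'\le A$,

$$g_k(y')-g_k(y)\ge1\quad\text{if $k$ is active for }(y,y']. \tag{7}$$

Let $b_1,\dots,b_p$ be the coordinate vectors, and put

$$J=\lfloor s/2\rfloor,\quad R_l=(4A)^{2l},\quad H=R_{J+1},\quad r_*=\big(m^{-1/2}\log^{2p+2}m\big)^{1/s}.$$

We work at scales $r\in[r_*,\bar r]$, where $\bar r$ is a sufficiently small constant.

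### 5.1 Tests

A *test* of a point $x$ against a pair $(u,u')$ keeps three scores $\Sigma_x,\Sigma_u,\Sigma_{u'}$, initially zero. Whenever it is given a time, it picks one of the three points uniformly at random, measures there, and adds three times the reading to that score. Let $\lambda=\sqrt m\log m$. The test stops as soon as $\Sigma_{u'}-\Sigma_u\ge2\lambda$. It answers "in" if $\Sigma_{u'}-\Sigma_x\ge\lambda$, and "out" otherwise.

For each of the three points $v$, the difference $\Sigma_v-\sum_kg_k(L(v))$, with the sum over the times used so far, is a martingale with bounded increments. At most $m$ tests take measurements in a block. By Azuma's inequality, outside a negligible event all these martingales stay below $\lambda/4$ in absolute value. We then say that the tests are *accurate*. By monotonicity and (7), accurate tests have the following properties:

- "in" implies $L(x)<L(u')$;
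- "out" implies $L(x)>L(u)$;
- a test uses at most $3\lambda$ times that are active for $(L(u),L(u')]$.

### 5.2 Probes

A *probe* has a center $z$ with $|z|\le3/2$, a scale $r$, and a parameter $0<\rho\le H/2$. Put

$$\zeta=\frac1{\lceil r^{2-s}\log^pm\rceil},\quad u=z+\rho rb_1,\quad u'=u+\zeta rb_1,\quad S=\{L\le L(u')\}.$$

The probe performs successive tests against $(u,u')$. Its aim is to find the *bounding box* of $S$, that is, the product of the coordinate projections of $S$.

**Lemma 3.** *A probe can be designed to use at most $C\log^pm$ tests and then either reject or return a box, so that the following hold when the tests are accurate.*

*(i) If a box is returned, then $S$ lies within distance $Cr$ of $\theta^*$. Each endpoint of the returned box is within $Cr^{s-1}$ of the corresponding endpoint of the bounding box of $S$.*

*(ii) Let $|z-\theta^*|\le r$ and $R_l\le\rho\le R_l+1-\zeta$, where $1\le l\le J$. Then the probe does not reject, $L(z)\le L(u)\le L(u')-\zeta r^2$, and*

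$$\{|\theta-\theta^*|\le R_lr/(2A)\}\subset S\subset\{|\theta-\theta^*|\le2AR_lr\}. \tag{8}$$

*Proof.* The probe first tests the points $z\pm rb_i$ and $z\pm Hrb_i$. It rejects unless all of the former are "in" and all of the latter are "out".

Suppose that it does not reject, and let $G=\max_i|\partial_iL(z)|$. The "out" answer in the steepest descending coordinate direction gives

$$L(z)-HrG+AH^2r^2/2>L(u)\ge L(z)-HrG/2 .$$

Thus $G\le AHr$. By strong convexity $z$, and then all of $S$, lies within $Cr$ of $\theta^*$. Also $L(u')-L(u)\le C\zeta r^2$. The "in" answers show that $S$ contains the points $z\pm rb_i$, and that $L(u')\ge L(z)+r^2/(2A)$.

Let $\Gamma(v)=\inf\{t>0:z+rv/t\in S\}$. This function is convex and $C$-Lipschitz, with $c|v|\le\Gamma(v)\le C|v|$ and $\Gamma(\pm b_i)\le1$. If $z+rv$ is "in", then $\Gamma(v)\le1$. If it is "out" and $t=\Gamma(v)\le1$, then

$$L(u)<L(z+rv)\le(1-t)L(z)+tL(u'),$$

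so $t\ge1-C\zeta$. Bisection along a ray therefore evaluates $\Gamma(v)$, for $1\le|v|\le C$, with error $C\zeta$ in $O(\log m)$ tests.

The $i$-th projection of $S$ has endpoints $z_i\pm r/\mu_i^\pm$, where

$$\mu_i^\pm=\min\{\Gamma(v):v_i=\pm1\}\in[c,1].$$

These minima are attained in a fixed cube, and we compute them one variable at a time.

Suppose that a convex $C$-Lipschitz function on an interval of constant length can be evaluated with error $\eta\ge\zeta$. Evaluate it at the two trisection points, and discard the outer third next to the larger estimate. By convexity this raises the minimum by at most $2\eta$. After $O(\log m)$ steps the interval is shorter than $\zeta$, and the minimum is known with error $C\eta\log m$.

Partial minimization preserves convexity and the Lipschitz constant. Nesting this search $p-1$ times gives $\mu_i^\pm$ with error $C\zeta\log^{p-1}m\le Cr^{s-2}/\log m$, in $C\log^pm$ tests. All tested points lie within $Cr$ of $z$, hence in $D$. This proves (i).

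In case (ii) the distances of $u$ and $u'$ from $\theta^*$ lie in $[R_lr/2,2R_lr]$. The inequalities

$$|\theta-\theta^*|^2/(2A)\le L(\theta)-y^*\le A|\theta-\theta^*|^2/2 \tag{9}$$

give (8), both for $S$ and for $\{L\le L(u)\}$. The smaller ball in (8) contains $z$ and the points $z\pm rb_i$. The larger one misses the points $z\pm Hrb_i$. So $L(z)\le L(u)$, and the probe does not reject. Finally, between $u$ and $u'$ we have $\partial_1L\ge R_lr/A-Ar\ge r$. ∎

The probe is an elementary form of the reduction of linear optimization to approximate membership [9]. Repeated noisy comparisons are used for minimization in [10].

### 5.3 Extrapolation

The next step cancels the bias in the spirit of [6], using the widths of sublevel sets in place of step sizes. Call $J$ boxes of scale $r$ *separated* if, in each coordinate, their half-widths $w_1,\dots,w_J$ differ pairwise by at least $r$. Let $x_1,\dots,x_J$ be their midpoints in that coordinate. Take the polynomial of degree less than $J$ that has value $x_l$ at $w_l^2$, and evaluate it at 0. Doing this in every coordinate defines the *extrapolated point*.

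**Lemma 4.** *If $J$ probes of scale $r$ with accurate tests return separated boxes, then the extrapolated point is within $C_1r^{s-1}$ of $\theta^*$.*

*Proof.* Fix $i$, and let $\ell(x)=\min\{L(\theta):\theta_i=\theta_i^*+x\}$ for $|x|\le c$. By (9) the minimum is attained within $A|x|$ of $\theta^*$. By the implicit function theorem the minimizing point is a $C^{s-1}$ function of $x$, and $\ell'(x)$ equals $\partial_iL$ at that point. So $\ell\in C^s$ with derivatives bounded by $C$. Also $\ell'(0)=0$ and $\ell''\ge1/A$.

The $i$-th projection of $S-\theta^*$ is a sublevel interval of $\ell$. Its midpoint $\psi$ and half-width $w$ satisfy

$$\int_{-1}^1\ell'(\psi+tw)\,dt=0.$$

The left side is of class $C^{s-1}$ and even in $w$, and its derivative in $\psi$ is at least $2/A$. For $|w|\le c$ the equation therefore defines an even $C^{s-1}$ function $\psi(w)$, with bounded derivatives and $\psi(0)=0$. Taylor's formula gives

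$$\psi(w)=\Pi(w^2)+O(|w|^{s-1}),$$

where $\Pi$ is a polynomial of degree less than $J$ with bounded coefficients and $\Pi(0)=0$.

By Lemma 3(i), $x_l=\theta_i^*+\Pi(w_l^2)+O(r^{s-1})$. The nodes $w_l^2$ lie in $[0,Cr^2]$ and are at least $r^2$ apart. Hence the Lagrange weights at 0 are bounded, and the claim follows. ∎

### 5.4 Trials

We use the following result on adversarial bandits [14, Theorem 1], which goes back to [2] for a known horizon. For $N$ arms there is a randomized rule that sees only the loss of the arm it plays and has the following property. For every fixed sequence of loss vectors in $[0,1]^N$ and every $t$, its expected total loss in $t$ plays exceeds that of any fixed arm by at most an absolute constant times $\sqrt{Nt}$.

A *trial* of scale $r$ receives a ball $\Theta$ of radius $d\le1$ and a set $T$ of times within one block. It shifts the lattice $Hr\mathbb Z^p$ uniformly at random. Its arms are the lattice points within distance $r$ of $\Theta\cap\{|\theta|\le1\}$, so their number is $N\le C(1+(d/r)^p)$. If there are none, the trial fails. For $1\le l\le J$ it draws $\rho_l$ uniformly from $\{R_l,R_l+\zeta,\dots,R_l+1-\zeta\}$. Each arm is the center of $J$ probes, with parameters $\rho_1,\dots,\rho_J$.

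At time $k\in T$ the trial draws an arm $Z_k$ from the current distribution of the bandit rule. It also draws an independent uniform label $\xi_k\in\{0,\dots,J\}$.

- If $\xi_k=0$, it measures at $Z_k$. The reading, rescaled to $[0,1]$, goes to the bandit rule as the loss of a play.
- If $\xi_k=l\ge1$, it offers the time to the $l$-th probe at $Z_k$, which uses it unless it has finished. The bandit rule is not updated.

The trial *succeeds* if the $J$ probes of some arm return separated boxes. Success can be observed.

**Lemma 5.** *Let $\theta^*\in\Theta$ and $0<\pi\le1$. Let $T$ be fixed, and assume that every interval $I\subset[-A,A]$ with $4m^{-1/2}\le|I|\le1$ has at least $\kappa\pi m|I|/4$ active times in $T$. Assume also that*

$$\pi r^2\sqrt m\ge C_2\big(1+(d/r)^p\big)^{1/2},\qquad \pi r^s\ge r_*^s/2, \tag{10}$$

*where $C_2$ is a sufficiently large constant. Then the trial succeeds with probability at least $c$.*

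*Proof.* With probability at least $c$ some lattice point $z$ lies within $r$ of $\theta^*$, and this point is an arm. Condition on such a lattice, and fix $l$.

For each of the $1/\zeta$ possible values $\rho$ of $\rho_l$, let $I_\rho=(L(u),L(u')]$ be the interval of the corresponding probe at $z$. By Lemma 3(ii) these intervals are disjoint, lie above $L(z)$, and have length at least $\zeta r^2$. Every other arm $z'$ is at distance at least $(H-1)r>2AR_Jr$ from $\theta^*$. By (8), the intervals all lie below $L(z')$.

Let $X_\rho$ count the times $k\in T$ that are active for $I_\rho$ and have $Z_k\ne z$. By (7) and monotonicity,

$$\sum_\rho X_\rho\le\sum_{k\in T}\big(g_k(L(Z_k))-g_k(L(z))\big).$$

Apply the bandit bound conditionally on the labels. It shows that the terms with $\xi_k=0$ have expected sum at most $C\sqrt{Nm}$. Since $\xi_k$ is independent of $Z_k$, the expectation of the whole sum is $J+1$ times as large. The sequence $(Z_k)$ does not depend on $\rho_l$. Therefore

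$$\mathrm EX_{\rho_l}\le C\zeta\sqrt{Nm}.$$

Put $a=\kappa\pi m\zeta r^2/(4J+4)$. By Markov's inequality and the first part of (10), $X_{\rho_l}>a/4$ has probability at most $1/(4J)$. The second part of (10) gives $a\ge c\sqrt m\log^{p+2}m$ and $\zeta r^2\ge4m^{-1/2}$.

The interval $I_{\rho_l}$ has at least $(J+1)a$ active times in $T$. Outside a negligible event, at least $a/2$ of them carry the label $l$. Thus, with probability at least $1/2$, the tests are accurate and each of the $J$ probes at $z$ is offered at least $a/4$ times active for its own interval.

A probe can use at most $3\lambda\cdot C\log^pm<a/4$ such times. So all $J$ probes finish, and by Lemma 3(ii) they return boxes. These are separated by (8) and Lemma 3(i), because $R_{l+1}/(2A)=8AR_l$. ∎

### 5.5 The upper bounds of Theorem 1

Each block transforms a ball $\Theta$ of radius $d\le1$ into a new ball, starting from the closed unit ball. With a large constant $C_3$ put

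$$r=\max\{C_3(d^p/m)^{1/(p+4)},\ r_*\}.$$

For every $i\ge0$ with $2^ir\le\bar r$, run $2^i$ trials of scale $2^ir$. Distribute the times of the block independently, so that a time goes to a given trial of scale $2^ir$ with probability $\pi_i=4^{-i}/2$. These probabilities sum to at most 1, and the remaining times are unused.

If some trial succeeds, take one of the least scale $r'$. The new ball is centered at its extrapolated point and has radius $d'=C_1r'^{\,s-1}\le1$. If no trial succeeds, the new ball is the unit ball and $d'=1$. By Lemma 4 the new ball contains $\theta^*$ outside a negligible event.

Assume $\theta^*\in\Theta$. We check the hypotheses of Lemma 5. We have

$$\pi_i(2^ir)^2=r^2/2,\qquad \pi_i(2^ir)^s\ge r_*^s/2,\qquad mr^4\ge\max\{C_3^{p+4}(d/r)^p,\ mr_*^4\}.$$

Since $mr_*^4\to\infty$, (10) holds for all trials if $C_3$ is large.

Next, $\pi_i\ge r_*^2/2\ge m^{-1/3}/2$. Cover $[-A,A]$ by disjoint half-open cells of length $m^{-1/2}$. Each has at least $\kappa\sqrt m$ active times in the block. By Chernoff's inequality, outside a negligible event every trial of scale $2^ir$ receives at least $\kappa\pi_i\sqrt m/2$ active times of every cell. An interval $I$ as in Lemma 5 contains at least $|I|\sqrt m/2$ cells, with disjoint sets of active times. This gives the hypothesis on $T$.

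Given such a distribution of the times, the trials are independent, because $L$ and $e$ are fixed. All trials of scale $2^ir$ therefore fail with probability at most $(1-c)^{2^i}$. In particular, no trial succeeds with probability at most $(1-c)^{\bar r/(2r)}$. Summing over the scales, and using $r\ge m^{-1/6}$ to absorb negligible events, we get

$$\|d'\|_\nu\le C_\nu r^{s-1}\quad\text{for every }\nu .$$

Let $d_j$ be the radius after block $j$, with $d_0=1$. Conditioning on the earlier blocks gives

$$\|d_j\|_\nu\le C_\nu\Big(\big\|(d_{j-1}^p/m)^{(s-1)/(p+4)}\big\|_\nu+r_*^{s-1}\Big).$$

Note that $r_*^{(s-1)p}/m\le r_*^{p+4}$. By (2) and induction on $j$, for all $\nu$ at once,

$$\|d_j\|_\nu\le C_\nu\big(m^{-\gamma_j}+r_*^{s-1}\big).$$

Let $\hat\theta_n$ be the projection of the last center onto the unit ball. Its error is at most $d_B$ outside a negligible event, and at most 2 always. Since $r_*^{s-1}\le m^{-\gamma^*}\log^{2p+2}m$, Theorem 1 is proved. ∎

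## 6 Reversing a drift

The order matters even for a linear drift. Let $\delta_0=0$ and $\delta_j=(s-1)(1+p\delta_{j-1})/(p+2)$.

**Theorem 3.** *Let $B\ge2$ and $e_0\in\mathbb R$.*

*(i) If $e_k=e_0+k/m$, then a deterministic method, which does not use $e_0$, achieves $|\hat\theta_n-\theta^*|\le C\sqrt{(\log n)/n}$ for every $L\in\mathcal L$.*

*(ii) If $e_k=e_0-k/m$, then for every method, even one that knows the noise, there is an $L\in\mathcal L$ with $\mathrm E|\hat\theta_n-\theta^*|\ge cn^{-\delta_B}$.*

For $s=3$ and $B=2$ we have $\delta_2<6/p$. The same noise values thus allow an exponent of at least $1/2$ in increasing order, and less than $6/p$ in decreasing order. We do not claim that these two bounds are sharp.

*Proof.* (i) Fix a finite $1/(3A)$-net $V$ of the ball of radius 2. The method keeps a current point $z$, initially 0, and works in cycles of $T=O(\log m)$ measurements. Let $z^0$ be the current point at the start of a cycle. The candidates of the cycle are the projections onto the unit ball of the points

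$$z^0+2^{-i}v,\qquad v\in V,\quad 0\le i\le\log_2m.$$

For each candidate $z'$, measure at $z$ and then at $z'$. Replace $z$ by $z'$ if the second reading is smaller. Since the noise increases, $L(z)$ never increases.

Let $\Delta=L(z^0)-y^*$. Some candidate is within $\max(|z^0-\theta^*|,2/m)/(3A)$ of $\theta^*$. By (9) it satisfies

$$L(z')-y^*\le\max(\Delta/8,\ m^{-2}). \tag{11}$$

A candidate with $L(z')\le L(z)-3/2$ is always accepted. So $\Delta\le2$ after a bounded number of cycles.

The jump points of $y\mapsto q(y+e_k)$ move down by $1/m$ at each step. Hence there is a cycle, starting by time $m+CT$, at whose start $\Delta\le2$ and some jump point equals $y^*+t$ with $1/2\le t\le3/4$. Follow this jump point, and let $t$ denote its height above $y^*$ at the start of each later cycle.

Suppose that $\Delta\le4t$ and $t\ge4T/m$. During the cycle the height stays in $[3t/4,t]$, and the candidate in (11) has $L(z')-y^*\le t/2$. It is accepted unless $L(z)-y^*<t$ already. In either case the cycle ends with $L(z)-y^*\le t$, so $\Delta\le4t$ holds again in the next cycle.

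Before time $2m$ we therefore reach $t<4T/m$ and $\Delta\le16T/m$. The claim follows from (9), with $\hat\theta_n$ the final current point.

(ii) Adding a constant from $[0,1]$ to the function (3) has the same effect as adding it to $e_0$. So we may assume $e_0\in\frac12+\mathbb Z$. The $i$-th time of each block then has $\tau(e_k)=i/m$. Take

$$r_0=1/2,\qquad r_j=\big(\varepsilon_{j-1}^p/(4Bm)\big)^{1/(p+2)},$$

so that $\varepsilon_j$ is a constant multiple of $m^{-\delta_j}$. Property (5) holds if the first $\lfloor mr_j^2\rfloor$ times of block $j$ are early.

Run the two experiments of Lemma 2 with the same $z_j$ and the same randomization. They agree until an early $\theta_k$ of some block $j$ falls in $U_j$. Their total variation distance is thus at most

$$\sum_{j=1}^Bmr_j^2(r_j/\varepsilon_{j-1})^p=1/4 .$$

Lemma 2(iii) completes the proof. ∎

## 7 Conclusion

Arbitrary bounded noise alone leaves the rate exponent free of the dimension [1], and so does quantization with regular i.i.d. noise [8]. We have shown that quantization together with well-spread but arbitrarily ordered noise does not. For smooth, strongly convex functions and a fixed number $B$ of sweeps, the optimal exponent is $\min(\gamma_B,\gamma^*)$. In particular, the exponent $1/3$ of [8] extends to such noise exactly when $\gamma_B\ge1/3$, which takes $\log_2p+O(1)$ sweeps.

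The constants of our method grow exponentially with $p$, and it is meant to establish the rate rather than for practical use. We do not know whether the logarithmic factor in the case $\gamma_B\ge\gamma^*$ can be removed.
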